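# Input Design for Many Models with Common Noise: Beating the Semidefinite Relaxation via Packing Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well one can approximate the cheapest input that separates every pair among $N$ linear models. For input energy, the known guarantee comes from the semidefinite relaxation (SDR) and is a factor of order $N^4$. For models with a common disturbance covariance and zero-mean initial conditions, we give a randomized algorithm that achieves a factor $O(N^3\ln N)$ with polynomially many matrix operations. Amplitude and output costs need one further logarithmic factor. Under the same assumptions, the SDR and its randomization can lose a factor of order $N^4/\ln^4N$, and a factor $N^{2-\varepsilon}$ is NP-hard to achieve. Some assumption on the disturbances is needed: with two different covariances, and the thresholds that Cheong and Manchester prescribe for them, a factor $N^{4-\varepsilon}$ is NP-hard to achieve.

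## I. INTRODUCTION

A plant that may be in one of $N$ known modes can be diagnosed by injecting a signal to which the modes respond differently. Such a signal disturbs normal operation, so one would like to find the smallest signal that does the job. This is a nonconvex problem, and it becomes harder as the list of possible faults grows.

Designs of this kind have been developed for bounded disturbances [3], [4] and for stochastic disturbances [5]. The recent method of [6] maximizes the worst detectability over a list of faults by a local iteration. Cheong and Manchester [1] give a method with a global guarantee. They impose one quadratic constraint for each of the $M=N(N-1)/2$ pairs of models, solve the SDR, and sample an input from its solution.

Their guarantee rests on a theorem of Luo, Sidiropoulos, Tseng and Zhang [2]. Under any $M$ constraints $u'A_mu\ge1$ with $A_m$ positive semidefinite, the least value of $|u|^2$ is at most $27M^2/\pi$ times the SDR value, and the order $M^2$ is attained. For model discrimination this is a factor of order $N^4$. We know of no polynomial-time guarantee of better order.

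The constraints of model discrimination are not arbitrary, however. They are the $M$ differences of only $N$ matrices. We ask whether this helps. When the models share a disturbance covariance, the answer is that it barely helps the SDR, but that another algorithm can use it to gain almost a factor $N$.

If each model produces a single number, the problem is one-dimensional max-min discriminant analysis, which has been treated by relaxation [7], [8] and by branch and bound [9]. In that case $N$ separated responses occupy a long interval, so the spreading constraints of [10] can be combined with random projection, as was done for graph bandwidth in [11]. A dynamic model produces a whole trajectory. Since $N$ trajectories can all be at unit distance from each other, those constraints are no longer valid. Our main result overcomes this difficulty. We show that only model differences of nearly rank one are troublesome, and we count them using packing in planes and the path-counting idea of Kővári, Sós and Turán [12].

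Section II states the problem, and Section III derives the packing inequalities. Section IV gives the algorithm and its guarantee. Section V presents linear time-invariant (LTI) models on which the SDR is worse by almost a factor $N$, and Section VI gives the hardness results. The proofs are collected in the APPENDIX.

We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ and $\|\cdot\|_F$ for the induced and Frobenius norms, and a prime for transposition. For an orthogonal projection $\Pi$ we put $\Pi^\perp=I-\Pi$. The vector $\xi$ is standard normal. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Operation counts refer to real arithmetic, with matrix inversion and the singular value decomposition (SVD) as basic steps.

## II. INPUT DESIGN FOR MODEL DISCRIMINATION

As in [1], the response of the $n$-th model to $u\in\mathbb R^T$ is
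$$y_n=G_nu+\Psi_n\bar x_n+\Psi_nQ_nv_n+H_ns_n,\qquad n=1,\dots,N,$$
with $N\ge2$. The matrices $G_n$ and $H_n$ are lower triangular Toeplitz, and $H_n$ is invertible. The initial state is $\bar x_n+Q_nv_n$, and $v_n,s_n$ are white Gaussian vectors. Up to the noise level, the disturbance covariance is
$$\Sigma_n=\Psi_nQ_nQ_n'\Psi_n'+H_nH_n'.$$

We take the $v_n$ to have equal dimensions, so that the hypothesis tests of [1] share a critical value $\chi$. We choose units in which $2\chi\bar\sigma=1$, where $\bar\sigma$ bounds the noise level. Except in Corollary 2, we assume $\bar x_n=0$. The pseudoinverse used in [1] satisfies $|[\Psi_nQ_n\ \ H_n]^+y|=|\Sigma_n^{-1/2}y|$, so the discrimination constraints of that paper become
$$|\Sigma_j^{-1/2}(G_i-G_j)u|\ge\gamma_{ij},\qquad i<j,\tag{1}$$
where
$$\gamma_{ij}=\tfrac12\Big(1+\max\big\{\|\Sigma_i^{-1/2}\Sigma_j^{1/2}\|,\ \|\Sigma_j^{-1/2}\Sigma_i^{1/2}\|\big\}\Big).\tag{2}$$

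Suppose that $\Sigma_n=\Sigma$ for all $n$. Then $\gamma_{ij}=1$. With $F_n=\Sigma^{-1/2}G_n$ and $F_{ij}=F_i-F_j$, the least costly design is
$$Z^*=\min_{u\in\mathbb R^T}Z(u)\quad\text{s.t.}\quad|F_{ij}u|\ge1,\ \ i\ne j.\tag{3}$$
We consider costs of the form
$$Z(u)=\max_{1\le\ell\le L}u'P_\ell u,\qquad P_\ell\succeq0,\qquad \textstyle\sum_\ell P_\ell\succ0 .$$
These include the four signal measures of [1]: input energy ($L=1$), worst output energy ($L=N$), squared input amplitude ($L=T$), and squared worst output amplitude ($L=NT$). For the output measures, one first discards the common kernel of the $G_n$, which affects neither the cost nor the constraints.

In Sections III and IV, the $F_n$ may be any distinct $p\times T$ matrices. Thus multivariable and time-varying models are also covered. We call $p=1$ the *scalar case*.

The SDR of (3) is
$$\hat Z=\min_{U\succeq0}\ \max_\ell\operatorname{Tr}(P_\ell U)\quad\text{s.t.}\quad\operatorname{Tr}(F_{ij}'F_{ij}U)\ge1,\ \ i\neq j.\tag{4}$$

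## III. PACKING INEQUALITIES FOR THE RELAXATION

A feasible input produces $N$ responses at mutual distances at least one. Only a limited number of these fit near a disc or a segment of given radius. This fact can be written as a quadratic inequality in the input.

**Lemma 1.** Let $\Pi$ be an orthogonal projection of rank $m\in\{1,2\}$ in $\mathbb R^p$. Let $R\ge1$, and let $S\subset\{1,\dots,N\}\setminus\{i\}$ satisfy $|S|\ge2(11R)^m$. Then every feasible input of (3) satisfies
$$\frac1{|S|}\sum_{j\in S}\left(\frac{|\Pi F_{ij}u|^2}{4R^2}+64\,|\Pi^\perp F_{ij}u|^2\right)\ge2.\tag{5}$$

Each inequality (5) is linear in $uu'$, so it can be added to (4). There are infinitely many of them, but only a few need to be inspected for a given input covariance.

For $X\succeq0$, put
$$B_{ij}=F_{ij}X^{1/2},\qquad r_{ij}=\|B_{ij}\|_F,\qquad m=\min\{p,2\}.$$
Let $\Pi_{ik}=\Pi_{ki}$ project onto $m$ leading left singular vectors of $B_{ik}$, with ties broken arbitrarily. We say that $X$ is *spread* if the following two conditions hold.

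- **(S1)** $r_{ij}\ge1/2$ for all $i\ne j$.
- **(S2)** For all $i\ne k$ and all $R\ge1$, at most $2(11R)^m$ indices $j\neq i$ satisfy both $r_{ij}\le R$ and $\|\Pi_{ik}^\perp B_{ij}\|_F\le1/10$.

**Lemma 2.** With $M$ SVDs and polynomially many further matrix operations, one can either verify that $X$ is spread or find $A\succeq0$ such that
$$\operatorname{Tr}(AX)\le1,\qquad u'Au\ge2\ \text{ for every feasible }u.\tag{6}$$
The inequality $u'Au\ge2$ is either a multiple of a squared constraint of (3) or an instance of (5).

## IV. SUBOPTIMAL SOLUTIONS VIA RANDOMIZATION

The usual analysis of a Gaussian sample adds up the probabilities that individual pairs are poorly separated. We use the following form of the standard estimate for one pair.

**Lemma 3.** Let $r=\|B\|_F>0$, and let $t$ be the Frobenius distance from $B$ to the matrices of rank at most one. Then, for $\delta>0$,
$$P\big[|B\xi|\le\delta\big]\le\min\left\{\frac{2\delta}{r},\ \frac{3\delta^2}{rt}\right\},$$
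where the second bound is omitted if $t=0$.

Summing the first bound over all pairs allows $\delta$ of order $N^{-2}$, which gives the factor $N^4$. Valid inequalities alone cannot improve this sum. For instance, take $T=1$ and $F_n=e_n/\sqrt2$, with $e_n$ the coordinate vectors of $\mathbb R^N$. The input $u=1$ is feasible, and $X=1$ gives $r_{ij}=1$ for every pair.

In that example, however, all $M$ failure events coincide. The proof of the next theorem shows that something similar must happen whenever $X$ is spread and many of the $B_{ij}$ are nearly of rank one.

**Theorem 1.** Let $X$ be spread, and put
$$\rho_N=\begin{cases}N^3\ln N,&p\ge2,\\ N^2\ln^2N,&p=1.\end{cases}$$
Then, with probability at least $3/4$,
$$\min_{i\ne j}|F_{ij}X^{1/2}\xi|\ge c\,\rho_N^{-1/2}.$$

It remains to find a spread covariance of low cost. We do this by updating $X^{-1}$, in the manner of LogDet projection methods [13]. No semidefinite program needs to be solved.

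**Algorithm 1.** Change input coordinates so that $\sum_\ell P_\ell=I$. Put $\sigma=\min_{i\ne j}\|F_{ij}\|$, and start with the budget $b=1/(L\sigma^2)$.

*Step 1:* Set $X=(b/T)I$.

*Step 2:* Carry out the first of the following actions that applies.

- If $\operatorname{Tr}(P_\ell X)>4b$ for some $\ell$, replace $X^{-1}$ by $X^{-1}+P_\ell/\operatorname{Tr}(P_\ell X)$.
- If $X$ is not spread, take $A$ from Lemma 2 and replace $X^{-1}$ by $X^{-1}-A/2$.
- Otherwise, go to Step 4.

*Step 3:* If more than $6TL$ updates have been made with the present budget, double $b$ and go to Step 1. Otherwise, go to Step 2.

*Step 4:* Draw $\zeta=X^{1/2}\xi$ and return $\hat u=\zeta/\min_{i\ne j}|F_{ij}\zeta|$.

### A. Quality of the suboptimal solutions

**Theorem 2.** For every instance of (3), Algorithm 1 stops after $O(TL\ln(TLN))$ updates. Its output is feasible with probability one. With probability at least $5/8$,
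$$Z(\hat u)\le C\rho_N\ln(2L)\,Z^*.$$

In particular, the factor for input energy is $O(N^3\ln N)$, whatever the horizon and the orders of the models. Repeating Step 4 and keeping the best input makes the failure probability exponentially small. The proof also bounds the gap of the strengthened relaxation.

**Corollary 1.** Let $\hat Z_+$ be the value of (4) with all the inequalities (5) added. Then $\hat Z_+\le Z^*\le C\rho_N\ln(2L)\,\hat Z_+$.

**Remark 1.** It is enough for the covariances to be comparable. Suppose that $\Sigma\preceq\Sigma_n\preceq\kappa\Sigma$ for a known $\Sigma\succ0$, and put $F_n=\Sigma^{-1/2}G_n$. Then $1\le\gamma_{ij}\le\sqrt\kappa$. Hence (1) implies the constraints of (3), and $\kappa u$ satisfies (1) whenever $u$ is feasible for (3). Theorem 2 therefore applies to (1), with output $\kappa\hat u$ and an additional factor $\kappa^2$.

The second formulation in [1] maximizes discrimination under a hard bound on the input. There we can also allow nonzero mean initial conditions, which enter through the offsets $\eta_n=\Sigma^{-1/2}\Psi_n\bar x_n$.

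**Corollary 2.** Let $V(u)=\min_{i\ne j}|F_{ij}u+\eta_i-\eta_j|^2$ and $V^*=\max\{V(u):Z(u)\le1\}$, with $Z$ as in Section II. With polynomially many matrix operations, and with probability at least $1/2$, one can find $\hat u$ satisfying
$$Z(\hat u)\le1,\qquad V(\hat u)\ge\frac{c\,V^*}{\rho_N\ln(2L)}.$$

## V. AN EXAMPLE

We now show that the factor in Theorem 2 cannot be obtained by a better analysis of the SDR, even for the single-input single-output LTI models of [1].

Given distinct vectors $f_1,\dots,f_N\in\mathbb R^T$ with $T\ge2$, let the $n$-th model be the finite impulse response (FIR) system whose impulse response is $f_n$ in reverse order. Realize it in observer form with $T-1$ states, so that $\Psi_n=[I_{T-1}\ \ 0]'$. Take $H_n=I$, $\bar x_n=0$ and $Q_n=(\omega_n^2-1)^{1/2}I$ with $\omega_n\ge1$. Then
$$\Sigma_n=\operatorname{diag}(\omega_n^2,\dots,\omega_n^2,1).$$

Put $f_{ij}=f_i-f_j$. The last row of $G_i-G_j$ is $f_{ij}'$, and every other row has norm at most $|f_{ij}|$. Therefore, if all $\omega_n\ge\sqrt T\max_{i,j}|f_{ij}|/\theta$, then
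$$(f_{ij}'u)^2\le|\Sigma_j^{-1/2}(G_i-G_j)u|^2\le(f_{ij}'u)^2+\theta^2|u|^2.\tag{7}$$
We call this an *FIR realization of accuracy $\theta$*. The uncertain initial state masks every output sample except the last. If the $\omega_n$ are equal, the models have a common disturbance covariance.

**Theorem 3.** Let $Z(u)=|u|^2$ and let $N$ be sufficiently large. Each of the following holds for some set of $N$ FIR models with a common disturbance covariance and $T=O(\ln N)$.

(a) The relaxation gap satisfies $Z^*\ge c\,(N^4/\ln^4N)\,\hat Z$.

(b) Let a number of samples $K$ be prescribed before the models are chosen. Draw $K$ zero-mean Gaussian samples whose covariance is any optimal solution of (4). With probability at least $0.99$, every feasible multiple of every sample has energy at least $c\,(N^4/\ln^4N)\,Z^*$.

By [2], the order in (a) is the worst possible up to the logarithm. Part (b) concerns the input actually delivered by the randomization of [1], run with zero mean. On the same models, Algorithm 1 returns, with probability at least $5/8$, an input whose energy is smaller by a factor of at least $cN/\ln^5N$.

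## VI. LIMITS OF APPROXIMATION

**Theorem 4.** Fix $\varepsilon>0$ and let $Z(u)=|u|^2$.

(a) It is NP-hard to approximate the value of (3) within $N^{2-\varepsilon}$. This holds for FIR models with a common disturbance covariance, and also in the scalar case.

(b) It is NP-hard to approximate the least energy subject to (1) and (2) within $N^{4-\varepsilon}$, even for FIR models with only two distinct disturbance covariances.

Thus the exponent $4$ is optimal for the unrestricted formulation of [1], and the exponent $2$ is optimal in the scalar case. The instances in (b) have $\kappa$ polynomial in $N$, so the factor $\kappa^2$ in Remark 1 cannot be reduced to a power of $\ln\kappa$. For randomized algorithms, these conclusions assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

## VII. CONCLUSION

When $N$ models share a disturbance covariance, the constraints that separate them are related through the geometry of their responses. The SDR can gain at most a power of $\ln N$ from this in the worst case. Packing inequalities in planes, selected by SVD, lower the approximation factor for input energy from order $N^4$ to $O(N^3\ln N)$.

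We have not determined the optimal exponent for vector responses with a common covariance. Theorems 2 and 4 place it between $2$ and $3$.

## APPENDIX

### A. Proofs of Lemmas 1–3

*Lemma 1.* The points $y_j=F_{ij}u$ have mutual distances at least one. If the $j$-th summand in (5) is at most $4$, then $|\Pi y_j|\le4R$ and $|\Pi^\perp y_j|\le1/4$. The projections $\Pi y_j$ of any two such points are at least $\sqrt3/2$ apart. Comparing volumes of $m$-dimensional balls bounds their number by
$$(1+16R/\sqrt3)^m\le(11R)^m.$$
So at least half of the summands exceed $4$, which proves (5). ∎

*Lemma 2.* If $r_{ij}<1/2$, take $A=2F_{ij}'F_{ij}$. To test (S2) for a given pair $(i,k)$, it suffices to try the values $R=\max\{1,r_{ij}\}$, $j\neq i$. If (S2) fails, let $S$ be the offending set, and let $A$ be the matrix of the quadratic form in (5) with $\Pi=\Pi_{ik}$. Then $\operatorname{Tr}(AX)\le1/4+64/100<1$, and Lemma 1 gives the rest of (6). ∎

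*Lemma 3.* Let $s_1\ge s_2\ge\cdots$ be the singular values of $B$, so that $t^2=r^2-s_1^2$. Markov's inequality gives
$$P[|B\xi|\le\delta]\le e^{1/2}E\big[e^{-|B\xi|^2/(2\delta^2)}\big]=e^{1/2}\prod_k(1+s_k^2/\delta^2)^{-1/2}.$$
The product $\prod_k(1+s_k^2/\delta^2)$ is at least $r^2/\delta^2$. It is also at least
$$\delta^{-4}\sum_{k<l}s_k^2s_l^2=\frac1{2\delta^4}\sum_ks_k^2(r^2-s_k^2)\ge\frac{r^2t^2}{2\delta^4}.$$
The lemma follows because $\sqrt e<2$ and $\sqrt{2e}<3$. ∎

### B. Proof of Theorem 1

Put $\delta=c_0\rho_N^{-1/2}$, where $c_0>0$ is a small absolute constant. Say that a pair $\{i,j\}$ *fails* if $|B_{ij}\xi|\le\delta$. We show that the probability that some pair fails is at most $1/4$.

Fix $i\ne k$, and list the indices $j\ne i$ with $\|\Pi_{ik}^\perp B_{ij}\|_F\le1/10$ in increasing order of $r_{ij}$. By (S1), $\max\{1,r_{ij}\}\le2r_{ij}$. Hence, by (S2), the $n$-th index on the list satisfies $n\le2(22r_{ij})^m$. Summing the harmonic series gives
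$$\sum_{j\ne i:\ \|\Pi_{ik}^\perp B_{ij}\|_F\le1/10}r_{ij}^{-m}\le C\ln N.\tag{8}$$

If $p=1$, then $\Pi_{ik}^\perp=0$, and the sum in (8) runs over all $j\ne i$. By Lemma 3, some pair fails with probability at most $C\delta N\ln N$. This settles the scalar case. From now on $p\ge2$ and $m=2$.

Put
$$\lambda=\sqrt{2\ln(16N^2)},\qquad\tau=\frac1{1600N\lambda}.$$
For each pair, choose a leading right singular vector $v_{ij}=v_{ji}$ of $B_{ij}$, and write
$$B_{ij}=a_{ij}v_{ij}'+\Delta_{ij},\qquad a_{ij}=B_{ij}v_{ij}.$$
Call the pair *thin* if $\|\Delta_{ij}\|_F\le\tau$. A thin pair has $|a_{ij}|^2\ge1/4-\tau^2\ge1/16$. Since $a_{ij}$ is orthogonal to the range of $\Delta_{ij}$, a thin pair satisfies
$$|B_{ij}\xi|\ge\tfrac14|v_{ij}'\xi|.\tag{9}$$
Call two thin pairs *transverse* if the sine of the angle between their vectors $v$ is at least $50\tau$. Otherwise call them *parallel*. In particular, a thin pair is parallel to itself.

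*1) Pairs that are not thin.* By Lemma 3 and (S1), each such pair fails with probability at most $6\delta^2/\tau$. Together they contribute at most
$$3N^2\delta^2/\tau=4800N^3\lambda\delta^2.\tag{10}$$

*2) Transverse pairs that meet.* For $i\ne k$, let $J_{ik}=J_{ki}$ be the set of $j$ for which $\{i,j\}$ and $\{j,k\}$ are thin and transverse. We claim that
$$\|\Pi_{ik}^\perp B_{ij}\|_F\le1/10\qquad\text{for all }j\in J_{ik}.\tag{11}$$

Since the constraints are differences of models,
$$B_{ik}=B_{ij}+B_{jk}=a_{ij}v_{ij}'+a_{jk}v_{jk}'+\Delta_{ij}+\Delta_{jk}.\tag{12}$$
Thus $B_{ik}$ is within Frobenius distance $2\tau$ of a matrix of rank at most two. The Eckart–Young theorem gives $\|\Pi_{ik}^\perp B_{ik}\|_F\le2\tau$.

By transversality, there is a unit vector $w$ with $v_{jk}'w=0$ and $v_{ij}'w\ge50\tau$. Multiplying (12) by $\Pi_{ik}^\perp$ on the left and by $w$ on the right yields
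$$50\tau\,|\Pi_{ik}^\perp a_{ij}|\le4\tau.$$
Hence $\|\Pi_{ik}^\perp B_{ij}\|_F\le4/50+\tau\le1/10$, which is (11).

The projection in (11) does not depend on $j$. We may therefore apply (8), once for $(i,k)$ and once for $(k,i)$, to obtain
$$\sum_{j\in J_{ik}}\frac1{r_{ij}r_{jk}}\le\frac12\sum_{j\in J_{ik}}\big(r_{ij}^{-2}+r_{kj}^{-2}\big)\le C\ln N.\tag{13}$$

*3) One reference pair for each model.* Consider an index $j$ that belongs to some thin pair. For each thin pair $\{i,j\}$, let $W_j(i)$ be the sum of $1/r_{jk}$ over the thin pairs $\{j,k\}$ transverse to it. Choose a thin pair that minimizes $W_j(i)$. Call it the *reference pair* of $j$, and denote the minimum by $W_j$.

The sum of $1/r_{ij}$ over all thin pairs containing $j$ is at least $W_j$. Consequently,
$$W_j^2\le\sum_{i:\ \{i,j\}\text{ thin}}\frac{W_j(i)}{r_{ij}}=\sum_{(i,k):\ j\in J_{ik}}\frac1{r_{ij}r_{jk}}.$$
Summing over $j$ and using (13) gives $\sum_jW_j^2\le CN^2\ln N$. By the Cauchy–Schwarz inequality, $\sum_jW_j\le CN^{3/2}\sqrt{\ln N}$.

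Now consider, for all $j$, the thin pairs $\{j,k\}$ that are transverse to the reference pair of $j$. By Lemma 3, the probability that one of them fails is at most
$$2\delta\sum_jW_j\le C\delta N^{3/2}\sqrt{\ln N}.\tag{14}$$

*4) Pairs parallel to a reference pair.* Let $\bar v_j$ be the vector of the reference pair of $j$. For each thin pair $\{j,k\}$ parallel to it, write
$$v_{jk}=\alpha_{jk}\bar v_j+h_{jk},\qquad h_{jk}'\bar v_j=0.$$
Then $|h_{jk}|<50\tau$ and $|\alpha_{jk}|\ge1/2$. There are at most $N^2$ vectors $h_{jk}$. Except with probability $2N^2e^{-\lambda^2/2}=1/8$, all of them satisfy $|h_{jk}'\xi|\le50\tau\lambda$.

When they do, (9) shows that the failure of $\{j,k\}$ forces
$$|\bar v_j'\xi|\le8\delta+100\tau\lambda.$$
This event does not depend on $k$, and its probability is at most $8\delta+100\tau\lambda$. The parallel pairs therefore contribute at most
$$\tfrac18+N(8\delta+100\tau\lambda)=\tfrac3{16}+8N\delta.\tag{15}$$

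Every pair is covered by (10), (14) or (15). With $\delta=c_0N^{-3/2}(\ln N)^{-1/2}$, these bounds sum to at most $3/16+C(c_0+c_0^2)$. This is at most $1/4$ when $c_0$ is small enough. ∎

### C. Proofs of Theorem 2 and Corollary 1

*Range of budgets.* Since $\sum_\ell P_\ell=I$, we have $|u|^2/L\le Z(u)\le|u|^2$. Every feasible input has $|u|\ge1/\sigma$, so the initial budget is at most $Z^*$.

By Lemma 3, $\min_{i\neq j}|F_{ij}\xi|>\sigma/(2N^2)$ with probability at least $1/2$. Also, $|\xi|^2\le4T$ with probability at least $3/4$. Both events hold for some $\xi$, so $Z^*\le16TN^4/\sigma^2$. The budget therefore reaches $Z^*$ after $O(\ln(TLN))$ doublings.

*Termination.* Suppose that $b\ge Z^*$, and let $u^*$ be optimal for (3). Put $Y=u^*u^{*\prime}+(b/T)I$. Then $\operatorname{Tr}(P_\ell Y)\le2b$ for every $\ell$, and $\operatorname{Tr}(AY)\ge2$ for every $A$ satisfying (6). For $X\succ0$, define
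$$\Phi(X)=\operatorname{Tr}(X^{-1}Y)-\ln\det(X^{-1}Y)-T\ \ge0.$$
At Step 1, $\Phi(X)=s-\ln(1+s)$ with $s=T|u^*|^2/b\le TL$.

For $D\succeq0$ we have $\det(I+D)\ge1+\operatorname{Tr}D$. An update of the first kind therefore changes $\Phi$ by at most
$$\frac{\operatorname{Tr}(P_\ell Y)}{\operatorname{Tr}(P_\ell X)}-\ln2\le\frac12-\ln2<-\frac16.$$

For an update of the second kind, $D=X^{1/2}AX^{1/2}/2$ has trace at most $1/2$. So the new matrix is positive definite, and $\det(I-D)\ge1-\operatorname{Tr}D\ge1/2$. The change in $\Phi$ is at most
$$-\tfrac12\operatorname{Tr}(AY)+\ln2\le-1+\ln2<-\tfrac16.$$

Hence at most $6TL$ updates occur when $b\ge Z^*$. The algorithm reaches Step 4 within the stated number of updates, with $X\succ0$ spread and
$$\max_\ell\operatorname{Tr}(P_\ell X)\le4b,\qquad b\le2Z^*.\tag{16}$$

*Cost of the sample.* Let $\mu_k$ be the eigenvalues of $X^{1/2}P_\ell X^{1/2}$. Their sum is at most $4b$, so
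$$E\big[e^{\zeta'P_\ell\zeta/(16b)}\big]=\prod_k\Big(1-\frac{\mu_k}{8b}\Big)^{-1/2}\le\sqrt2.$$
Markov's inequality and a union bound over $\ell$ give
$$P\big[Z(\zeta)>16b\ln(12L)\big]\le\sqrt2/12<1/8.\tag{17}$$
Since $X\succ0$ and $F_{ij}\neq0$, the output is defined and feasible with probability one. Theorem 1, (16) and (17) now prove Theorem 2.

For Corollary 1, Lemma 1 gives $\hat Z_+\le Z^*$. By Lemma 2, every matrix $U$ feasible for the strengthened relaxation is spread. Theorem 1 and (17), applied with $X=U$ and $4b=\max_\ell\operatorname{Tr}(P_\ell U)$, give the upper bound. ∎

### D. Proof of Corollary 2

Consider (3) in the variable $(u,z)\in\mathbb R^{T+1}$, with matrices $[F_n\ \ \eta_n]$ and cost $\max\{Z(u),z^2\}$. We have $V^*>0$ because the $F_n$ are distinct. If $u^*$ attains $V^*$, then $(u^*,1)/\sqrt{V^*}$ is feasible, so the value of this problem is at most $1/V^*$.

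Let $e$ be the vector $(0,1)$ in the original coordinates, and let $\Lambda=1600\ln(12L)$. Run Algorithm 1, but apply Lemma 2 to
$$\tilde X=X+\Lambda b\,ee'$$
instead of $X$. Since $\operatorname{Tr}(AX)\le\operatorname{Tr}(A\tilde X)$, the termination argument is unchanged. We obtain a spread $\tilde X$ and a budget $b\le2/V^*$. The $u$-blocks of $\tilde X$ and $X$ agree, and $\Lambda b\le\tilde X_{zz}\le(\Lambda+4)b$.

Draw a zero-mean Gaussian vector $(\zeta,z)$ with covariance $\tilde X$. The following events fail with probabilities at most $1/4$, $1/8$ and $1/8$, respectively:

- $|F_{ij}\zeta+(\eta_i-\eta_j)z|^2\ge c/\rho_N$ for all $i\ne j$;
- $Z(\zeta)\le16b\ln(12L)$;
- $\tilde X_{zz}/100\le z^2\le9\tilde X_{zz}$.

When all three hold, $\hat u=\zeta/z$ satisfies $Z(\hat u)\le1$ and $V(\hat u)\ge c/(9(\Lambda+4)b\rho_N)$. The bound on $b$ completes the proof. ∎

### E. Proof of Theorem 3

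Put $d=\lceil\ln N\rceil$. We first construct $h_1,\dots,h_N\in\mathbb R^d$ with the following properties, where $\beta=C\ln^2N/N^2$.

1. $|h_i-h_j|^2\ge d$ for all $i\ne j$.
2. For every $x\in\mathbb R^d$, some pair $i\neq j$ satisfies $|(h_i-h_j)'x|\le\beta|x|$.
3. The differences $h_{2k}-h_{2k-1}$, $k=1,\dots,2d$, are the $2d$ signed coordinate vectors multiplied by $\sqrt d$.

Let $n=N-4d$, and draw independent standard normal vectors $g_1,\dots,g_n\in\mathbb R^d$. For $0<a<1$, a chi-squared variable with $d$ degrees of freedom is at most $ad$ with probability at most $(ea)^{d/2}$. For $a=e^{-7}$, this bound is at most $N^{-3}$. By Markov's inequality, $\max_i|g_i|\le N/2$ with probability $1-o(1)$. Hence, with probability $1-o(1)$,
$$2e^{-7}d\le|g_i-g_j|^2\le N^2\qquad\text{for all }i\ne j.\tag{18}$$

Fix a unit vector $x$, and put $\beta_0=C_0\ln^2N/N^2$. The numbers $g_i'x$ are independent and standard normal. Except with probability $e^{-cN}$, at least $n/4$ of the first $\lfloor n/2\rfloor$ of them lie in $[-1,1]$. If these are more than $\beta_0$ apart, the intervals of length $\beta_0$ centered at them are disjoint and have total Gaussian measure at least $cN\beta_0$.

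For all $n$ numbers to be more than $\beta_0$ apart, the remaining $\lceil n/2\rceil$ numbers must avoid these intervals. So all $n$ numbers are more than $\beta_0$ apart with probability at most
$$e^{-cN}+e^{-cN^2\beta_0}=e^{-cN}+e^{-cC_0\ln^2N}.$$

The unit sphere has an $N^{-3}$-net of size at most $(3N^3)^d\le e^{C\ln^2N}$. If $C_0$ is large enough, then with probability $1-o(1)$ every point $x$ of the net has a pair with $|(g_i-g_j)'x|\le\beta_0$. By (18), every unit vector then has such a pair with $\beta_0+N^{-2}$ in place of $\beta_0$.

Take $h_{4d+i}=e^4g_i$. These points satisfy Properties 1 and 2. Add $2d$ pairs as in Property 3, placed far from each other and from the preceding points. This preserves Properties 1 and 2.

*(a)* Take an FIR realization of $f_i=h_i$ with equal $\omega_i$ and accuracy $\theta=\beta$. By Property 1 and (7), $U=I/d$ is feasible for (4), so $\hat Z\le1$. By Property 2 and (7), every feasible input satisfies $1\le2\beta^2|u|^2$. Hence $Z^*\ge1/(2\beta^2)$.

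*(b)* Take an FIR realization of $f_i=(h_i,i/2)\in\mathbb R^{d+1}$ with equal $\omega_i$ and an accuracy $\theta\le1/2$ to be chosen. Write inputs as $(x,z)$. The input $(0,2)$ is feasible, so $Z^*\le4$.

The matrix $\operatorname{diag}(I/d,0)$ is feasible for (4), so any optimal $U$ has $\operatorname{Tr}U\le1$. Average the constraints of (4) over the pairs in Property 3. The cross terms cancel, and (7) gives
$$1\le\operatorname{Tr}U_{xx}+\tfrac14U_{zz}+\theta^2=\operatorname{Tr}U-\tfrac34U_{zz}+\theta^2.$$
Thus $U_{zz}\le2\theta^2$ and $\operatorname{Tr}U\ge3/4$.

For a sample $\zeta=(x,z)$ with covariance $U$, Chebyshev's inequality and Lemma 3 give
$$P[|z|>\theta^{2/3}]\le2\theta^{2/3},\qquad P[|\zeta|\le\theta^{1/3}]\le4\theta^{1/3}.$$
Outside these events, $|z|\le\theta^{1/3}|\zeta|$. Property 2 and (7) then imply
$$\min_{i\ne j}|F_{ij}\zeta|\le(\beta+N\theta^{1/3}+\theta)|\zeta|.$$
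Choose $\theta$ so that $N\theta^{1/3}+\theta\le\beta$ and $6K\theta^{1/3}\le0.01$. With probability at least $0.99$, every feasible multiple of every sample then has energy at least $1/(4\beta^2)\ge Z^*/(16\beta^2)$. ∎

### F. Proof of Theorem 4

It is NP-complete to decide whether the vertices of a 3-uniform hypergraph can be colored with two colors so that no triple is monochromatic [14]. Consider an instance with $n$ vertices, none of them isolated.

Number the pairs consisting of a triple and one of its vertices by $\mu=1,\dots,q$, so that $q\ge n\ge3$. For $x\in\mathbb R^n$, let $a_\mu(x)$ be the coordinate at that vertex, and let $b_\mu(x)$ be the sum of the coordinates over that triple. For a positive integer $K$, define the linear forms
$$\phi_{\mu,s}(x)=a_\mu(x)-\frac s{3K}\,b_\mu(x),\qquad s=0,\dots,K-1.$$

If the hypergraph is colorable, encode a coloring by $x^\circ\in\{\pm3/2\}^n$. Then $|a_\mu(x^\circ)|=|b_\mu(x^\circ)|=3/2$, so
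$$1\le|\phi_{\mu,s}(x^\circ)|\le2\ \text{ for all }\mu,s,\qquad|x^\circ|^2+1\le4n.\tag{19}$$

If it is not colorable, then every $x$ has a triple whose coordinates are all nonnegative or all negative. At its vertex of least modulus, $a_\mu(x)=t\,b_\mu(x)$ for some $t\in[0,1/3]$. Since $|b_\mu(x)|\le\sqrt3|x|$,
$$\min_{\mu,s}|\phi_{\mu,s}(x)|\le|x|/K\qquad\text{for every }x.\tag{20}$$

In both parts the input is $u=(x,z)\in\mathbb R^{n+1}$, and each model is specified by its linear form $f'u$.

*(a)* Renumber the forms as $\phi_\nu$, $\nu=1,\dots,qK$. Take the $N=2qK$ distinct forms
$$5\nu z,\qquad5\nu z+\phi_\nu(x).$$
Use them either as a scalar instance or through an FIR realization with equal $\omega_i$ and accuracy $1/K$.

In the colorable case, (19) shows that $(x^\circ,1)$ is feasible, so $Z^*\le4n$. In the other case, (7) and (20) give $Z^*\ge K^2/2$. The two cases are separated by a factor $K^2/(8n)$.

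Let $K=q^l$ for a fixed integer $l$. The factor then exceeds $q^{2l-3}$, while $N\le q^{l+2}$. For $l$ large enough, it exceeds $N^{2-\varepsilon}$.

*(b)* Let $K=k^2$. For each $\mu$ and each $\alpha=0,\dots,k-1$, take one form of each of the two kinds
$$5\mu z+a_\mu(x)-\frac{\alpha k}{3K}\,b_\mu(x),\qquad5\mu z+\frac{\alpha}{3K}\,b_\mu(x).$$
This gives $N=2qk$ distinct forms. For fixed $\mu$, the differences between forms of the first and second kinds are exactly the $\phi_{\mu,s}$.

Take an FIR realization of accuracy $1/K$, with $\omega_i=\omega$ for the first kind and $\omega_i=(4K-1)\omega$ for the second. By (2), the threshold is $1$ between models of the same kind and $2K$ between models of different kinds.

In the colorable case, evaluate the forms at $(x^\circ,1)$. Forms with different $\mu$, or of different kinds, differ by at least $1$. All other pairs differ by at least $1/(2K)$. Thus $2K(x^\circ,1)$ satisfies (1), and its energy is at most $16K^2n$.

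In the other case, (7) and (20) show that every input satisfying (1) has $4K^2\le2|u|^2/K^2$, so its energy is at least $2K^4$. The two cases are separated by a factor $k^4/(8n)$. With $k=q^l$, this exceeds $q^{4l-3}$, while $N\le q^{l+2}$. For $l$ large enough, it exceeds $N^{4-\varepsilon}$.

In both parts the $\omega_i$ can be taken to be integers of polynomial size. The data $G_i$, $\Sigma_i^{-1/2}$ and $\gamma_{ij}$ are then rational and can be computed in polynomial time. ∎
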